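# The critical variation exponent of the signed distance to a DC epi-Lipschitz set

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $S$ be a nonempty proper sublevel set of a DC function (a difference of convex functions) on the Euclidean space $\mathbb R^n$, $n\ge3$, with no Clarke critical point on the boundary of $S$. Along any segment, the derivative of the signed distance function of $S$ is shown to have finite $p$-variation for every $p>p_n:=\min\{n-1,\frac n2+1\}$. A compact example is constructed where this fails for every $p<p_n$. For epigraphs of differences of $5$-Lipschitz convex functions, the largest possible number of oscillations of size $\varepsilon$ has order $\varepsilon^{-p_n}$, up to a squared logarithm when $n=4$. No finite exponent exists for a suitable non-Euclidean norm on $\mathbb R^3$, nor in any infinite dimensional normed space.

**Keywords** Epi-Lipschitz set · Signed distance function · DC function · Sublevel set · $p$-variation

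**Mathematics Subject Classification** 49J52 · 26B25 · 26A45

## 1 Introduction

A closed subset $S$ of a normed space $X$, with $\emptyset\ne S\ne X$, is epi-Lipschitz in the sense of Rockafellar [11] when it is the epigraph of a Lipschitz function near each of its boundary points. Let us call a locally Lipschitz function $g:X\to\mathbb R$ a *qualified representation* of $S$ if

$$S=\{x\in X:g(x)\le0\}\quad\text{and}\quad0\notin\partial g(x)\ \text{ for all }x\in\operatorname{bdry}S,$$

where $\partial$ is the Clarke subdifferential. Following [2, 3], Czarnecki and Thibault showed that the signed distance function $\Delta_S:=d_S-d_{X\setminus S}$ is a canonical choice.

**Theorem 1.1** [4] *For such a closed set $S$, the following are equivalent: $S$ is epi-Lipschitz; $S$ has a qualified representation; $\Delta_S$ is a qualified representation of $S$.*

One may try to improve this theorem by asking that $\Delta_S$ be as regular as a given representation $g$. We consider the case where $g$ is DC, that is, a difference of continuous convex functions. The derivative of $g$ along any segment then has bounded variation.

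Pokorný and Zajíček [8, 9] proved that $\Delta_S$ is DC as well when $X$ is the Euclidean plane, and in [10] they described all planar sets with DC distance function. In $\mathbb R^n$ they obtained the same conclusion for boundaries which are graphs of semiconcave functions [8, Corollary 4.5]. For general DC graphs they left the question open; it stems from Fu, Pokorný and Rataj [6, Question 2].

The present paper determines how much variation regularity along segments is inherited by $\Delta_S$ in every dimension. For the Euclidean norm of $\mathbb R^n$ the critical exponent is

$$p_n:=\min\Big\{n-1,\ \frac n2+1\Big\},\tag{1.1}$$

so that $p_3=2$, $p_4=3$, $p_5=7/2$ and $p_6=4$. If $n\ge3$ and $S$ has a qualified DC representation, the derivative of $\Delta_S$ along every segment has finite $p$-variation for $p>p_n$. For some compact such set and some segment, the $p$-variation is infinite for all $p<p_n$.

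The value $p_2=1$ agrees with the planar theorem. The case $p=1$ of the example shows in particular that the distance to a DC graph need not be DC when $n\ge3$. For $p>1$ we know of no earlier upper or lower bound. At $p=p_n$ we prove an estimate of weak type, but we do not decide whether the $p_n$-variation itself is finite.

Auxiliary properties are collected in Sect. 2. The upper bound and the matching examples are established in Sect. 3. The last section deals with piecewise affine models of $\Delta_S$ and with other normed spaces.

## 2 Jumps of derivatives and zero sets of DC functions

The Euclidean norm is denoted by $|\cdot|$. Distances in $\mathbb R^n$ are Euclidean, except in Sect. 4.2.

Let $\varphi$ be a Lipschitz function on an interval. An *$\varepsilon$-jump* of $\varphi$ is an interval $[\sigma,\sigma']$ whose endpoints are interior points of differentiability with $|\varphi'(\sigma')-\varphi'(\sigma)|>\varepsilon$. It is *upward* or *downward* according to the sign of this difference. We write $N(\varphi,\varepsilon)$ for the supremum of the numbers of pairwise disjoint $\varepsilon$-jumps. We write $Z(\varphi,\varepsilon)$ for the supremum of the numbers of pairwise disjoint compact intervals each containing both an upward and a downward $\varepsilon$-jump.

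For $p\ge1$ put
$$\operatorname{Var}_p(\varphi'):=\sup\sum_i|\varphi'(\sigma_{i+1})-\varphi'(\sigma_i)|^p,$$
the supremum being over finite increasing sequences of interior points of differentiability. The comparison between jumps and variation is standard (see, e.g., [7]). If $\varphi$ is $1$-Lipschitz, sorting the increments by size gives

$$\varepsilon^pN(\varphi,\varepsilon)\le\operatorname{Var}_p(\varphi')\le2\sum_{j\ge0}2^{(1-j)p}N(\varphi,2^{-j}).\tag{2.1}$$

**Lemma 2.1** *Let $\varphi$ and $\varphi_j$ be Lipschitz functions on an interval, and let $\varepsilon>0$.*

(a) *If $\varphi_j\to\varphi$ pointwise, then $N(\varphi,\varepsilon)\le\liminf_jN(\varphi_j,\varepsilon)$.*

(b) $N(\varphi,2\varepsilon)\le N(|\varphi|,\varepsilon)$.

(c) $N(\varphi,\varepsilon)\le8\big(Z(\varphi,\varepsilon/2)+N(\varphi,4\varepsilon)+1\big)$.

*Proof* (a) Take finitely many disjoint $\varepsilon$-jumps of $\varphi$. Surround their endpoints by disjoint intervals so small that the slopes of $\varphi$ over the two intervals attached to a jump still differ by more than $\varepsilon$. The same holds for $\varphi_j$ when $j$ is large. A slope is a mean value of the derivative. So each small interval contains points where $\varphi_j'$ is at least the slope, and points where it is at most the slope. This proves (a). The argument also shows that the endpoints of the jumps may be required to lie in a prescribed set of full measure.

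(b) Let $[\sigma,\sigma']$ be a $2\varepsilon$-jump of $\varphi$ at whose endpoints $|\varphi|$ is also differentiable. If $\varphi(\sigma)\varphi(\sigma')\ge0$, it is a $2\varepsilon$-jump of $|\varphi|$. Otherwise $\varphi$ vanishes in $]\sigma,\sigma'[$, so $|\varphi|'$ takes both signs there. Since $|\varphi|'$ has modulus greater than $\varepsilon$ at one endpoint, $[\sigma,\sigma']$ contains an $\varepsilon$-jump of $|\varphi|$.

(c) Group finitely many disjoint $\varepsilon$-jumps into blocks of eight consecutive ones, leaving out at most seven. Suppose the convex hull of a block contains no downward $\varepsilon/2$-jump. Then its eight jumps are upward, and $\varphi'$ increases across the hull by more than $8\varepsilon-7\varepsilon/2>4\varepsilon$. The case of no upward $\varepsilon/2$-jump is symmetric. Hence there are at most $Z(\varphi,\varepsilon/2)+N(\varphi,4\varepsilon)$ blocks. □

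The next lemma produces DC functions with many sharp zeros, while the Lipschitz constants of their convex parts stay bounded.

**Lemma 2.2** *Let $E$ be a normed space, let $\varepsilon\in\,]0,1]$, and let $I_1,I_2,\dots$ be a finite or infinite sequence of disjoint nonempty finite sets. To each of their elements $i$ attach a unit vector $\theta_i\in E$, a functional $r_i\in E^*$ with $\|r_i\|\le2$, and a real $x_i\in[1,2]$. Assume that*

$$\langle r_j-r_i,\theta_j\rangle\ge\begin{cases}\varepsilon|x_i-x_j|&\text{if }i,j\in I_\alpha,\\4\varepsilon&\text{if }j\in I_\alpha,\ i\in I_{\alpha'},\ \alpha<\alpha'.\end{cases}\tag{2.2}$$

*Let $R_\alpha>0$ satisfy $R_{\alpha+1}\le\varepsilon R_\alpha/11$, and put $\rho_i:=R_\alpha x_i$ for $i\in I_\alpha$. Then there is a difference $F$ of two $4$-Lipschitz convex functions on $E$ such that*

$$F(\rho_i\theta_i)=0\ \text{ for all }i,\qquad F(u)\ge\varepsilon\inf_i\big|\|u\|-\rho_i\big|\ \text{ for all }u\in E.$$

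*Proof* Put $u_i:=\rho_i\theta_i$ and $A_i(u):=\langle r_i,u\rangle-3\varepsilon R_\alpha$ for $i\in I_\alpha$. We check that

$$A_j(u_j)-A_i(u_j)\ge\varepsilon|\rho_j-\rho_i|\quad\text{for all }i,j.\tag{2.3}$$

If $i,j\in I_\alpha$, this follows from (2.2) and $\rho_j\ge R_\alpha$. Let $\alpha<\alpha'$. If $j\in I_\alpha$ and $i\in I_{\alpha'}$, then $\rho_i<\rho_j$ and the left side is at least $4\varepsilon\rho_j-3\varepsilon R_\alpha\ge\varepsilon\rho_j$. If $i\in I_\alpha$ and $j\in I_{\alpha'}$, then $\rho_j<\rho_i$ and the left side is at least $3\varepsilon R_\alpha-11R_{\alpha'}\ge2\varepsilon R_\alpha\ge\varepsilon\rho_i$. This proves (2.3).

Now define
$$F(u):=\sup_i\Big(A_i(u)+\varepsilon\big|\|u\|-\rho_i\big|+\varepsilon\|u\|\Big)-\sup_i\Big(A_i(u)+\varepsilon\|u\|\Big).$$
Since $\big|\|u\|-\rho\big|+\|u\|=2\max\{\|u\|,\rho\}-\rho$, both suprema are finite, convex and $4$-Lipschitz. The lower bound for $F$ is immediate. By (2.3), both suprema are attained at the index $j$ when $u=u_j$, so $F(u_j)=0$. □

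To fulfil the first condition in (2.2) we use a finite version of the Cantor set in Whitney's example [13] of a function with many critical values.

**Lemma 2.3** *Let $k\ge1$ and $\ell\ge0$ be integers, and let $\Lambda_\ell:=\sum_{j=1}^\ell2^{\ell-j+kj/2}$. The cube $[0,\Lambda_\ell]^k$ contains points $\zeta_i$, $0\le i<2^{k\ell}$, with $|\zeta_i-\zeta_j|^2\ge|i-j|$ for all $i,j$.*

*Proof* The case $\ell=0$ is trivial, and $\Lambda_{\ell+1}=2\Lambda_\ell+2^{k(\ell+1)/2}$. Place a translate of the configuration of order $\ell$ in each of the $2^k$ corners of $[0,\Lambda_{\ell+1}]^k$, and number the translates one after another. Points of different translates are at squared distance at least $2^{k(\ell+1)}$, which exceeds every difference of indices. □

## 3 Variation of the canonical representation

We begin with an upper bound for epigraphs, uniform over all lines.

**Theorem 3.1** *Let $n\ge3$, let $U,V:\mathbb R^{n-1}\to\mathbb R$ be convex and $L$-Lipschitz, and let $S$ be the epigraph of $f:=U-V$. For $x_0\in\mathbb R^n$ and a unit vector $e\in\mathbb R^n$, put $\varphi(s):=\Delta_S(x_0+se)$, $s\in\mathbb R$. Then*
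$$N(\varphi,\varepsilon)\le C\varepsilon^{-p_n}\quad\text{for all }\varepsilon>0,$$
*where $C$ depends only on $n$ and $L$.*

We attach a Lipschitz convex function to the line, and show that different oscillations of $\varphi'$ occupy disjoint regions in the space of its gradients. Packing normal data at the scale $\sqrt\varepsilon$ is in the spirit of Dudley's approximation of convex bodies [5].

*Proof* Put $m:=n-1$. By Lemma 2.1(b) we may replace $\varphi$ by $|\varphi|$, the distance to the graph of $f$. By Lemma 2.1(a) we may mollify $U$ and $V$, and then replace $|\varphi|$ by $(\varphi^2+\delta^2)^{1/2}$ with $\delta>0$. So we assume that $U$ and $V$ are smooth, and that $\varphi(s)$ is the distance in $\mathbb R^{n+1}$ from $se$ to the range of
$$\Gamma(u):=(u,f(u),\delta)-(x_0,0),\qquad u\in\mathbb R^m.$$

Write $\Gamma(u)=b(u)e+\rho(u)\theta(u)$, where $\theta(u)$ is a unit vector orthogonal to $e$ and $\rho(u)\ge\delta$. With $z(u):=(b(u),\rho(u))\in\mathbb R^2$ we have
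$$\varphi(s)=\min_u|z(u)-(s,0)|.$$
The function $\rho$ is a supremum of functions of the form $A+\lambda f$, with $A$ affine and $|\lambda|\le1$. Hence $\rho+U+V$ is convex. Setting
$$H:=2(U+V)+\rho,$$
we see that $H-(U+V)$, $H+\rho$ and $H-\rho$ are convex, and that $|\nabla H|\le6L+1$.

For each point $s$ of differentiability of $\varphi$ fix a minimizer $u$. Denote by $b,\rho,\theta,z$ the values at $u$ of the above functions, and put
$$t:=\varphi(s),\qquad a:=\varphi'(s),\qquad\beta:=\rho/t,\qquad\nu:=(-a,\beta),\qquad r:=\nabla H(u).$$
Primes and subscripts on $s$ are carried over to these objects. The function $|z-(\cdot,0)|$ majorizes $\varphi$, with equality at $s$. It follows that $b=s-ta$, that $z=(s,0)+t\nu$ with $|\nu|=1$, and that

$$\varphi(s+h)\le t+ah+\frac{h^2}{2t}\quad\text{for all }h\in\mathbb R.\tag{3.1}$$

By minimality of $u$, the range of the derivative of $z(\cdot)$ at $u$ is orthogonal to $\nu$.

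Fix $\varepsilon\in\,]0,1]$ and an integer $K$ with $1\le K\le1/\varepsilon$. Consider $Z$ disjoint intervals, each containing an upward and a downward $2\varepsilon$-jump. The slope of $\varphi$ over an upward $2\varepsilon$-jump $[s,\sigma]$ is at least $\varphi'(s)+\varepsilon$ or at most $\varphi'(\sigma)-\varepsilon$. Replacing $e$ by $-e$ exchanges these alternatives and preserves the two types of jumps. So we may suppose that the first alternative occurs in at least half of the intervals.

Among the corresponding left endpoints $s$, keep at least half so that the values $a$ are all nonnegative or all nonpositive. Then keep one point out of every $K+1$ consecutive ones. At least $Z/(8K)$ points remain, and any two of them, $s<s'$, have the following properties:

(i) $a$ and $a'$ are both nonnegative or both nonpositive;

(ii) $\varphi(\sigma)-\varphi(s)\ge(a+\varepsilon)(\sigma-s)$ for some $\sigma\in\,]s,s'[$, whence $s'-s\ge2\varepsilon t$ by (3.1);

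(iii) $[s,s']$ contains $K$ disjoint downward $\varepsilon$-jumps.

Fix such a pair and put
$$D:=|z'-z|,\qquad M:=\langle r'-r,u'-u\rangle.$$

**Claim 1.** *One has $\rho+\rho'\le5D/(K\varepsilon)$. In particular $D>0$.*

Let $s_1<s_2$ be points of differentiability. Adding the squared inequalities which express the minimality of $u_1$ and $u_2$ gives $b_1\le b_2$. Since $\varphi$ is $1$-Lipschitz, we also have

$$b_2-b_1=(s_2-s_1)-a_2(t_2-t_1)+t_1(a_1-a_2)\ge t_1(a_1-a_2).\tag{3.2}$$

Put $\rho_*:=\min\{\rho,\rho'\}$. We show that $b'-b\ge K\varepsilon\rho_*/2$. As $K\varepsilon\le1$, we may suppose that $b'-b<\rho_*/2$. Let $s_1\in[s,s']$ be a point of differentiability, so that $b\le b_1\le b'$. If $a\ge0$, then $b\le s$, and the minimality of $u$ yields
$$\rho_1^2\ge\rho^2+(b-s)^2-(b_1-s)^2\ge\rho^2-(b_1-b)^2.$$
If $a'\le0$, then $b'\ge s'$, and in the same way $\rho_1^2\ge\rho'^2-(b'-b_1)^2$. By (i) we thus always have $t_1\ge\rho_1\ge\rho_*/2$. Summing (3.2) over the jumps in (iii) gives $b'-b\ge K\varepsilon\rho_*/2$. The claim follows, since $b'-b\le D$ and $\rho+\rho'\le2\rho_*+D$.

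**Claim 2.** *The curve $z_\lambda:=z(u+\lambda(u'-u))$ satisfies $|\dot z_\lambda-(z'-z)|\le2M$ for $\lambda\in[0,1]$. Moreover,*

$$|\langle\nu,z'-z\rangle|\le2M,\qquad|\langle\nu',z'-z\rangle|\le2M,\qquad(\rho+\rho')|\theta'-\theta|^2\le2M.\tag{3.3}$$

Let $M_0$ be defined like $M$, with $U+V$ in place of $H$. Then $0\le M_0\le M$. Put $y_\lambda:=\Gamma(u+\lambda(u'-u))$. Since $U+V\pm f$ are convex, the derivative of $f$ along the segment has oscillation at most $M_0$. Hence
$$|\dot y_\lambda-(y_1-y_0)|\le M_0.$$
This controls the first coordinate of $\dot z_\lambda$. The second one has oscillation at most $M$, since $H\pm\rho$ are convex. The first assertion follows. So do the first two inequalities in (3.3), because $\dot z_0\perp\nu$ and $\dot z_1\perp\nu'$. Finally,
$$M=2M_0+\langle\theta',\dot y_1\rangle-\langle\theta,\dot y_0\rangle\ge\langle\theta'-\theta,y_1-y_0\rangle=\tfrac12(\rho+\rho')|\theta'-\theta|^2.$$

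**Claim 3.** *One has $M>\varepsilon D/20$.*

Suppose that $M\le\mu D$ with $\mu:=\varepsilon/20$. By (3.3), each of $\nu,\nu'$ makes an angle at most $\arcsin(2\mu)$ with a unit normal to $z'-z$ in $\mathbb R^2$. This normal is the same for both, since $\langle\nu,\nu'\rangle\ge0$ by (i). Therefore $|\nu'-\nu|\le4\mu$.

The identity
$$z'-z=(s'-s,0)+(t'-t)\nu'+t(\nu'-\nu)$$
and (ii) give $D\le2(s'-s)+4\mu t\le3(s'-s)$. Taking the inner product of the same identity with $\nu'$ and using (3.3), we get
$$t'-t\le a'(s'-s)+2M.$$

Write the point in (ii) as $\sigma=s+\lambda(s'-s)$. By Claim 2, $z_\lambda$ is within $2\lambda M$ of $(1-\lambda)z+\lambda z'$. So
$$\varphi(\sigma)\le|z_\lambda-(\sigma,0)|\le(1-\lambda)t+\lambda t'+2\lambda M.$$
Consequently
$$a+\varepsilon\le\frac{t'-t+2M}{s'-s}\le a'+\frac{4M}{s'-s}\le a+4\mu+12\mu<a+\varepsilon,$$
which is a contradiction.

Now put $\kappa:=1/500$ and $w:=\varepsilon\sqrt{\kappa K}$, so that $\kappa\varepsilon\le w\le1/16$. For each retained point $s$, let $\tau\in\mathbb R^m$ consist of the first $m$ coordinates of the unit vector $\beta e+a\theta$, and define
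$$P_s:=\{\xi\in\mathbb R^m:\ |\xi-r|\le w,\ \ |\langle\xi-r,\tau\rangle|\le\kappa\varepsilon\}.$$

**Claim 4.** *The sets $P_s$ and $P_{s'}$ are disjoint.*

We have
$$\Gamma(u')-\Gamma(u)=(b'-b)e+(\rho'-\rho)\theta+\rho'(\theta'-\theta).$$
Expand $z'-z$ in the orthonormal basis $(\beta,a),\nu$ of $\mathbb R^2$, and keep the first $m$ coordinates of the above equality. By (3.3) this gives
$$u'-u=\lambda\tau+v\quad\text{with}\quad|\lambda|\le D,\quad|v|\le2M+\rho'|\theta'-\theta|.$$
Symmetrically, $u'-u=\lambda'\tau'+v'$ with $|\lambda'|\le D$ and $|v'|\le2M+\rho|\theta'-\theta|$.

If $\xi\in P_s\cap P_{s'}$, we obtain, using the last inequality in (3.3),
$$\begin{aligned}M&=\langle r'-\xi,u'-u\rangle+\langle\xi-r,u'-u\rangle\\&\le2\kappa\varepsilon D+4wM+w\sqrt{2M(\rho+\rho')}\\&\le2\kappa\varepsilon D+\tfrac12M+2w^2(\rho+\rho').\end{aligned}$$
By Claim 1 the last term is at most $10\kappa\varepsilon D$. Thus $M\le24\kappa\varepsilon D<\varepsilon D/20$, contrary to Claim 3.

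To finish the proof, note that the sets $P_s$ lie in the ball of radius $6L+2$ about the origin. Since $|\tau|\le1$ and $\kappa\varepsilon\le w$, each has volume at least $c_m\varepsilon w^{m-1}$, with $c_m>0$ depending only on $m$. Comparing volumes gives
$$Z(\varphi,2\varepsilon)\le C_1K^{(3-m)/2}\varepsilon^{-m}.$$
Choose $K=1$ if $m\le3$, and $K=\lfloor1/\varepsilon\rfloor$ if $m>3$. In both cases $Z(\varphi,2\varepsilon)\le C_2\varepsilon^{-p_n}$. Lemma 2.1(c) then yields
$$N(\varphi,\varepsilon)\le C_3\varepsilon^{-p_n}+8N(\varphi,4\varepsilon)\quad\text{for }0<\varepsilon<2,$$
while $N(\varphi,\varepsilon)=0$ for $\varepsilon\ge2$. Since $8\cdot4^{-p_n}\le1/2$, iteration gives $N(\varphi,\varepsilon)\le2C_3\varepsilon^{-p_n}$. All the constants depend only on $n$ and $L$. □

The next theorem shows that both exponents in (1.1) really occur. The sets are perturbations of the complement of a round cone, and the line is the axis of the cone.

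**Theorem 3.2** *Let $n\ge3$. For $f:\mathbb R^{n-1}\to\mathbb R$ put $\varphi_f(s):=\Delta_{\operatorname{epi}f}(0,-s)$.*

(a) *There are $c,\varepsilon_0>0$, depending only on $n$, with the following property. For each $\varepsilon\in\,]0,\varepsilon_0[$, some difference $f$ of two $5$-Lipschitz convex functions satisfies*
$$N(\varphi_f,\varepsilon)\ge\begin{cases}c\,\varepsilon^{-p_n}&\text{if }n\ne4,\\c\,\varepsilon^{-p_n}\big(\log(1/\varepsilon)\big)^{-2}&\text{if }n=4.\end{cases}$$

(b) *There is a difference $f$ of two Lipschitz convex functions, with $-|u|\le f(u)\le0$, such that $\operatorname{Var}_p(\varphi_f')=+\infty$ on $[0,s_0]$ for all $s_0>0$ and all $p\in[1,p_n[$.*

*Proof* We take $f(u)=F(u)-|u|$ with $F\ge0$ continuous, and write $\varphi:=\varphi_f$. Below, $c$ denotes positive constants depending only on $n$.

**Claim 1.** *Let $0<\eta\le\varepsilon\le1$, $\rho>0$ and $\delta:=\varepsilon\rho/8$. Assume that $F$ vanishes at a point of norm $\rho$, and that $F(u)\ge\eta(|u|-\rho)$ whenever $\rho\le|u|\le\rho+2\delta$. Then $[2\rho-2\delta,2\rho+2\delta]$ contains an $\eta/1000$-jump of $\varphi$.*

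Let $(u,h)\in\operatorname{epi}f$ and $y:=h+|u|\ge F(u)\ge0$. For $s>0$,

$$2\,|(u,h)-(0,-s)|^2=(s+y)^2+(2|u|-s-y)^2.\tag{3.4}$$

Hence $\varphi(s)\ge s/\sqrt2$, with equality at $s=2\rho$.

Take now $s:=2\rho+2\delta$, so that $s\le18\delta/\varepsilon$. If $y\ge\eta\delta/2$, the square root of (3.4) is at least $s+\eta\delta/2$. If $y<\eta\delta/2$, then $|u|\notin[\rho+\delta/2,\rho+2\delta]$, so $\big|2|u|-s-y\big|\ge\delta/2$. The square root of (3.4) is then at least
$$\sqrt{s^2+\delta^2/4}\ge s+\frac{\delta^2}{12s}\ge s+\frac{\varepsilon\delta}{216}.$$
Thus $\sqrt2\,\varphi(s)\ge s+\eta\delta/216$. So the slope of $\varphi$ is at most $1/\sqrt2$ over $[2\rho-2\delta,2\rho]$, and it exceeds $1/\sqrt2+\eta/1000$ over $[2\rho,2\rho+2\delta]$. This proves the claim.

**Claim 2.** *For small $\varepsilon>0$, condition (2.2) holds in $E=\mathbb R^{n-1}$ for a finite family in which the reals $x_i$ within each $I_\alpha$ differ by at least $\varepsilon$. The number $J(\varepsilon)$ of indices is at least $c\varepsilon^{-p_n}$ if $n\ne4$, and at least $c\varepsilon^{-3}(\log(1/\varepsilon))^{-2}$ if $n=4$.*

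Put $k:=n-2$. In Lemma 2.3 take the largest $\ell$ with $\Lambda_\ell\le(2\varepsilon)^{-1/2}$, and set $q:=2^{k\ell}$. For small $\varepsilon$ we have $\ell\ge1$, hence $q\le\Lambda_\ell^2\le1/\varepsilon$. For every $j$, one has $\Lambda_j\le3\cdot2^j$ if $k=1$, $\Lambda_j=j2^j$ if $k=2$, and $\Lambda_j\le4\cdot2^{kj/2}$ if $k\ge3$. The maximality of $\ell$ therefore gives

$$q\ge\begin{cases}c\,\varepsilon^{-1/2}&\text{if }k=1,\\c\,\varepsilon^{-1}(\log(1/\varepsilon))^{-2}&\text{if }k=2,\\c\,\varepsilon^{-1}&\text{if }k\ge3.\end{cases}\tag{3.5}$$

In the unit ball of $\mathbb R^k$ choose at least $c\varepsilon^{-k/2}$ cubes $Q=v_Q+[0,\sqrt\varepsilon]^k$ at mutual distances at least $3\sqrt\varepsilon$. List all pairs $(\lambda,Q)$, with $\lambda\in\{1,1+4\varepsilon,1+8\varepsilon,\dots\}\cap[1,2]$, in an order for which $\lambda$ is nonincreasing. To the $\alpha$-th pair attach a copy $I_\alpha$ of $\{0,\dots,q-1\}$. For $i\in I_\alpha$ put $\lambda_i:=\lambda$ and
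$$v_i:=v_Q+\sqrt2\,\varepsilon\zeta_i\in Q,\qquad\theta_i:=\big(v_i,\sqrt{1-|v_i|^2}\big),\qquad r_i:=\lambda_i\theta_i,\qquad x_i:=1+\varepsilon i.$$
For any two indices,
$$\langle r_j-r_i,\theta_j\rangle=\lambda_j-\lambda_i+\tfrac12\lambda_i|\theta_i-\theta_j|^2\ge\lambda_j-\lambda_i+\tfrac12|v_i-v_j|^2.$$
If $i,j\in I_\alpha$, the right side is at least $\varepsilon^2|i-j|=\varepsilon|x_i-x_j|$. If $j$ belongs to an earlier set than $i$, then either $\lambda_j-\lambda_i\ge4\varepsilon$, or $\lambda_j=\lambda_i$ and the cubes differ. In both cases the right side is at least $4\varepsilon$. So (2.2) holds. Finally $J(\varepsilon)\ge c\varepsilon^{-1-k/2}q$, and (3.5) gives the claim.

Let us prove (a). Apply Lemma 2.2 to this family. Any two of the radii $\rho_i$ differ by a factor at least $1+\varepsilon/2$. Hence Claim 1 applies to each $\rho_i$ with $\eta=\varepsilon$, and the resulting intervals are disjoint. So $N(\varphi,\varepsilon/1000)\ge J(\varepsilon)$. Since $F-|\cdot|$ is a difference of $5$-Lipschitz convex functions, (a) follows.

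To prove (b), let $F_j$ be the function just obtained for $\varepsilon=2^{-j}$, where $j\ge j_0$ and $j_0$ is large. Let $[R_j^-,R_j^+]$ be the smallest interval containing its radii. The scale in Lemma 2.2 is arbitrary, so we can arrange that $2R_{j+1}^+\le R_j^-$. Put
$$G_j(u):=\max\Big\{0,\ \min\big\{F_j(u),\,|u|-R_j^-,\,2R_j^+-|u|\big\}\Big\},\qquad F:=\sum_{j\ge j_0}j^{-2}G_j.$$
By the formula $\max\{A-B,A'-B'\}=\max\{A+B',A'+B\}-(B+B')$, each $G_j$ is a difference of convex functions whose Lipschitz constants are bounded independently of $j$. These functions can be taken to vanish at $0$. Hence $F$ is a difference of Lipschitz convex functions. The sets $\{G_j>0\}$ are disjoint, so $0\le F(u)\le|u|$.

Claim 1 applies to $F$ and to each radius of $F_j$, with $\varepsilon=2^{-j}$ and $\eta=j^{-2}2^{-j}$. For large $j$ the resulting jumps lie in $]0,s_0[$. By (2.1), on that interval
$$\operatorname{Var}_p(\varphi')\ge\Big(\frac{2^{-j}}{1000j^2}\Big)^pJ(2^{-j})\ge c\,1000^{-p}j^{-2p-2}\,2^{j(p_n-p)}.$$
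The right side tends to $+\infty$ when $p<p_n$. □

The two theorems together give the result announced in the introduction.

**Theorem 3.3** *Let $n\ge3$ and let $\mathbb R^n$ carry the Euclidean norm.*

(a) *If a nonempty set $S\ne\mathbb R^n$ has a qualified DC representation, then the derivative of $\Delta_S$ along every compact segment has finite $p$-variation for all $p>p_n$.*

(b) *There are a compact set $S$ with a qualified DC representation, and a compact segment, such that the derivative of $\Delta_S$ along this segment has infinite $p$-variation for all $p\in[1,p_n[$.*

*Proof* (a) Let $g$ be the representation and let $\overline x\in\operatorname{bdry}S$. Choose orthonormal coordinates $(u,h)$ in which the Clarke directional derivative of $g$ at $\overline x$ in the direction $(0,1)$ is negative. Then $\Phi(u,h):=(u,g(u,h))$ is a bi-Lipschitz DC mapping from a neighbourhood of $\overline x$ onto an open set. The inverse of such a mapping between open subsets of $\mathbb R^n$ is locally DC ([12, Theorem 5.2]; see also [10, Lemma 2.1(v)]).

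So $S$ coincides near $\overline x$ with the epigraph of the DC function $f$ given by $\Phi^{-1}(u,0)=(u,f(u))$. On a smaller ball the convex parts of $f$ are Lipschitz, and they extend to Lipschitz convex functions on $\mathbb R^{n-1}$. Thus $\Delta_S$ agrees near $\overline x$ with a function covered by Theorem 3.1.

Off the boundary, $|\Delta_S|=d_{\operatorname{bdry}S}$ is locally semiconcave [1, Proposition 2.2.2], so its derivative along a line has locally bounded variation there. Let $\varphi$ be the restriction of $\Delta_S$ to a compact segment. Cutting the segment into finitely many pieces, we get $N(\varphi,\varepsilon)=O(\varepsilon^{-p_n})$ as $\varepsilon\downarrow0$. The assertion follows from (2.1).

(b) With $f$ as in Theorem 3.2(b), put $g(u,h):=\max\{f(u)-h,\ |u|-1,\ h-1\}$ and $S:=\{g\le0\}$. The function $g$ is DC and $S$ is compact. Since $f\le0$, the first and third terms are never both active at a boundary point. Their subgradients have last coordinate $-1$ and $1$ respectively, and the gradient of the second term, when it is active, is $(u,0)\ne0$. So $0\notin\partial g(x)$ on $\operatorname{bdry}S$. Finally $\Delta_S=\Delta_{\operatorname{epi}f}$ near the origin, so Theorem 3.2(b) applies. □

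## 4 Application in mathematical programming and other normed spaces

### 4.1 Piecewise affine models along a line

The optimality conditions in [4, Proposition 4.1] are stated for the sum of the objective function and a multiple of $\Delta_S$. In a line search for such a sum one may wish to replace $\Delta_S$ by a piecewise affine model with accurate derivatives. The exponent $p_n$ governs the size of such a model.

**Proposition 4.1** *Let $\varphi$ be as in Theorem 3.1 and let $\varepsilon\in\,]0,1]$. On every compact interval there is a continuous piecewise affine function $\psi$, with at most $C(n,L)\varepsilon^{-p_n}$ pieces, such that $\varphi-\psi$ is $\varepsilon$-Lipschitz. For $L\ge5$ the exponent $p_n$ cannot be lowered.*

*Proof* Let the interval be $[s_0,T]$. As long as $s_i<T$, let $s_{i+1}$ be the largest $s\in[s_i,T]$ such that $]s_i,s[$ contains no $\varepsilon$-jump. Since $N(\varphi,\varepsilon)$ is finite, $s_{i+1}>s_i$. Each interval $]s_i,s_{i+2}[$ contains an $\varepsilon$-jump, so $T$ is reached in at most $2N(\varphi,\varepsilon)+2$ steps. The affine interpolant $\psi$ of $\varphi$ at the points $s_i$ satisfies $|\varphi'-\psi'|\le\varepsilon$ almost everywhere.

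Conversely, if $\varphi-\psi$ is $\varepsilon$-Lipschitz, every $2\varepsilon$-jump of $\varphi$ in the interval contains a breakpoint of $\psi$. The last assertion thus follows from Theorem 3.2(a). □

### 4.2 Other norms and infinite dimensions

Theorem 1.1 holds in every normed space. In contrast, Theorem 3.3(a) depends on the norm already in dimension three.

*Example 4.1* Endow $\mathbb R^3$ with the norm $\|(x,y,h)\|:=|x|+\max\{|y|,|h|\}$. For $i\ge1$ put $y_i:=2^{-i}$ and $x_i:=y_i^2/4$, so that $|x_i-x_j|\le(y_i-y_j)^2$. Let $A:=\{x_i:i\ge1\}$ and
$$f(x,y):=\sup_i\big(2y_iy-y_i^2+|x-x_i|\big)-\sup_i\big(2y_iy-y_i^2\big).$$
Then $f$ is a difference of Lipschitz convex functions, $f(x,y)\ge d_A(x)$, and $f(x_i,y_i)=0$. It follows that $\Delta_{\operatorname{epi}f}(s,0,-1)=1+d_A(s)$. The derivative of this function has infinite $p$-variation on $[0,1]$ for every $p$.

In infinite dimensions no choice of norm gives a finite exponent.

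**Proposition 4.2** *Every infinite dimensional normed space $X$ contains a closed set $S$ such that $S$ has a qualified representation by a difference of Lipschitz convex functions, $0\in\operatorname{bdry}S$, and $\Delta_S$ has no one-sided derivative at $0$ in some direction. In particular, the derivative of $\Delta_S$ along some segment has infinite $p$-variation for every $p$.*

*Proof* Choose $x_0\in X$ and $x^*\in X^*$ with $\|x_0\|=2$, $\|x^*\|=1/2$ and $\langle x^*,x_0\rangle=1$. Put $E:=\ker x^*$ and write $x=u+hx_0$ with $u\in E$, so that $|h|\le\|x\|/2$ and $\|u\|\le2\|x\|$.

The union $\mathcal C$ of the open balls $B(sx_0,s)$, $s>0$, is an open convex cone. It is contained in $\{h>0\}$ and contains $\{h>\|u\|\}$. Hence $\mathcal C=\{h>\gamma(u)\}$ for a sublinear function $\gamma$ with $0\le\gamma\le\|\cdot\|$.

The Riesz lemma and the Hahn–Banach theorem give unit vectors $\theta_i\in E$ and functionals $r_i\in E^*$ with $\|r_i\|\le2$, $\langle r_i,\theta_i\rangle=1$, and $\langle r_i,\theta_j\rangle=0$ for $j<i$. Let $F$ be given by Lemma 2.2 with $I_i=\{i\}$, $x_i=1$, $\varepsilon=1/4$ and $R_i=1000^{-i}$. Put
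$$g(x):=h-\gamma(u)+F(u),\qquad S:=\{g\le0\}.$$
Since $g(x+\lambda x_0)=g(x)+\lambda$, the representation is qualified. By continuity $F(0)=0$, so $0\in\operatorname{bdry}S$.

The points $y_i:=R_i\theta_i+\gamma(R_i\theta_i)x_0$ are nonzero, lie in $S\cap\operatorname{cl}\mathcal C$, and tend to $0$. Points of $B(sx_0,s)$ have norm between $s$ and $3s$. Passing to the limit, we find $s_i\in[\|y_i\|/3,\|y_i\|]$ with $\|y_i-s_ix_0\|\le s_i$. Therefore
$$\liminf_{s\downarrow0}s^{-1}\Delta_S(sx_0)\le1.$$

Now let $s:=8R_i$, and let $x\in S$ satisfy $\|x-sx_0\|\le5s/4$. Then $\|u\|\le20R_i$ and $\|u\|\ge\gamma(u)\ge h\ge3R_i$. Hence
$$\gamma(u)-h\ge F(u)\ge R_i/2=s/16.$$
The function $x\mapsto\gamma(u)-h$ is $5/2$-Lipschitz and is negative on $B(sx_0,s)$. So $\|x-sx_0\|\ge s+s/40$. This shows that
$$\limsup_{s\downarrow0}s^{-1}\Delta_S(sx_0)\ge41/40.$$
The last assertion follows, because a derivative of finite $p$-variation has one-sided limits. □

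Two points are left open in the Euclidean case: whether Theorem 3.3(a) holds for $p=p_n$, and whether a logarithmic factor is really needed in Theorem 3.2(a) when $n=4$.
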